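\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]
{\medskip\noindent\emph{Proof of #1:}}{\hfill$\blacksquare$\par}

\newcommand{\real}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\inter}{\mathrm{int}\,}

\begin{document}

\title{A short proof of the limit set dichotomy\\
for strictly differentially positive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper gives a short, self-contained proof of the theorem of Forni and
Sepulchre on limit sets. The setting is a complete flow that is uniformly
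strictly differentially positive with respect to a continuous cone field.
The $\omega$-limit set of a bounded trajectory is shown to be a limit cycle
if, at one of its points, the velocity is nonzero and lies in the cone or in
its opposite. Otherwise, along each trajectory of the limit set, the
Perron-Frobenius direction expands exponentially or the velocity decays
exponentially. Both cases follow from one elementary estimate on order
intervals. The Hilbert metric is not used.
\end{abstract}

\section{Introduction}

Differentially positive systems are nonlinear systems whose linearized flow
preserves a field of cones \cite{FS}. They include the smooth monotone
systems \cite{Hirsch,Smith}, as well as oscillators for which no global
order exists. When the cones are strictly contracted, each of them contains
a dominant direction, the Perron-Frobenius vector field $\w$. The main
theorem of Forni and Sepulchre \cite[Theorem 4]{FS} classifies the limit
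sets of bounded trajectories by comparing the velocity with $\w$. If the two
are aligned, the limit set is a fixed point, a limit cycle, or a union of
fixed points and connecting arcs. Otherwise they are aligned at no point of
nonzero velocity, and each trajectory of the limit set stretches $\w$ by a
factor that tends to infinity, or has a velocity that tends to zero.

The proof in \cite{FS} has several layers. Birkhoff's theorem
\cite{Birkhoff} gives contraction of the Hilbert metric, from which $\w$ is
built under a completeness assumption. Two lemmas then bound the variational
dynamics. A third splits variations into vertical and horizontal parts,
follows the limiting shape of transported curves to show that a trajectory
tangent to $\w$ attracts its neighbors, and finally closes that trajectory.
The same route is summarized in \cite{FMS}. Forni \cite[Theorem 6]{Forni}
dispenses with $\w$ in the special case of a compact forward invariant
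region where the velocity is everywhere inside the cone, but keeps the
Hilbert metric and the attraction step. Later studies of generic convergence
and recurrence assume a globally orderable or homogeneous state space
\cite{NW,NWZ1,NWZ2}. We know of no other proof of the full theorem.

The present paper reduces the theorem to the shrinking of order intervals
under the linearized flow. The limit cycle comes from a single return of the
trajectory to a single flow box. Attraction and alignment are then
consequences of periodicity, and need not be established beforehand. The
remaining case is a scalar recursion.

The argument also covers trajectories whose speed becomes arbitrarily small
without tending to zero. These need attention, because the closing lemma of
\cite{FS} assumes a positive lower bound on the speed, and the growth along
$\w$ is derived there only at times when the speed stays away from zero. The
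conclusion is slightly sharper than the original one: the rates are
exponential, and an aligned $\omega$-limit set contains no connecting arc.

Several ingredients are known. Lemma \ref{lem:interval} is a non-sharp form
of the Birkhoff-Hopf oscillation inequality \cite{Birkhoff,Hopf,EN}, proved
in the manner of the classical Markov-Doeblin argument for stochastic
matrices \cite{Seneta}. Invariant directions for contracted families of
cones go back at least to Ruelle \cite{Ruelle}. The division into cases
comes from \cite{FS}, and the comparison of variations with the velocity
from \cite{FS,Forni}. That a dominant velocity forces transversal
contraction at returns near a regular point is used by Bonatti, Gan and Yang
\cite[proof of Lemma 3.4]{BGY}. Obtaining a periodic orbit from transversal
contraction is classical \cite{Borg,LM}. None of these results is assumed
here. Apart from basic facts on flows and compactness, we use only the flow
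box theorem and the Banach fixed-point theorem.

Section \ref{sec:nutshell} describes the argument informally and Section
\ref{sec:prelim} fixes the assumptions. Section \ref{sec:PF} states the
linear estimates and Section \ref{sec:limit} the theorem, which Section
\ref{sec:pendulum} applies to the pendulum. The appendix contains the proofs.

\section{The proof in a nutshell}
\label{sec:nutshell}

In the order defined by the cone, any tangent vector $v$ lies between two
multiples $\alpha e$ and $\beta e$ of a given interior vector $e$. The flow
sends the two gaps $v-\alpha e$ and $\beta e-v$ well inside the cone. The
longer image then exceeds a fixed fraction of their sum, so one end of
$[\alpha,\beta]$ can be moved inwards by that fraction of its length. By
repetition, the image of $v$ is a bounded multiple of the image of $e$, up
to an error that is exponentially small relative to the latter.

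This fact is used with two choices of $e$. If the velocity is inside the
cone at a limit point, we take $e$ to be the velocity. In a flow box its
length is the same at departure and at return, whatever happens in between.
A long return therefore contracts every direction across the flow, and this
closes an orbit.

If the velocity stays outside the cone and its opposite, we take $e=\w$.
Over a suitable time step, $\w$ is then stretched at least four times as
much as the velocity. A trajectory that is very slow at a place where $\w$
is stretched little must slow down further, and it never leaves that place.
Along any other trajectory the stretching accumulates exponentially.

\section{Preliminaries and standing assumptions}
\label{sec:prelim}

The state space $\calX$ is a connected, complete, finite-dimensional
Riemannian manifold, with norm $|\cdot|$ and distance $D$. The system
$\Sigma$ is $\dot x=f(x)$, where $f$ is a $C^1$ vector field. It is
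complete, that is, its flow $\psi_t$ is defined for all $t\in\real$. For
$v\in T_x\calX$ we write
\[
v_t:=\partial\psi_t(x)v\in T_{\psi_t(x)}\calX .
\]
In this notation the velocity satisfies
\begin{equation}
\label{eq:velocity}
f(x)_t=f(\psi_t(x)).
\end{equation}
If the forward trajectory of $\xi$ is bounded, its limit set $\omega(\xi)$
is nonempty, compact, and invariant in both time directions. By a
\emph{limit cycle} we mean a nonconstant periodic orbit that is the
$\omega$-limit set of every point in a neighborhood of it.

A \emph{cone field} assigns to each $x$ a closed, convex, pointed cone
$\calK(x)\subseteq T_x\calX$ with nonempty interior. For $u,v\in T_x\calX$,
the notation $u\preceq v$ means $v-u\in\calK(x)$. The cone field is taken to
be smooth in \cite{FS}. We need only the \emph{continuity} that is drawn
from that assumption there, in the following form: in the tangent bundle,
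the set $\bigcup_x\calK(x)$ is closed and the set $\bigcup_x\inter\calK(x)$
is open.

\begin{definition}[\cite{FS}]
\label{def:strict}
$\Sigma$ is (uniformly) \emph{strictly differentially positive} if there are
$T>0$ and a cone field $\calR(x)\subseteq\inter\calK(x)\cup\{0\}$ such that
\begin{itemize}
\item every $v\in\calK(x)$ satisfies $v_t\in\calK(\psi_t(x))$ for $t\geq0$
and $v_t\in\calR(\psi_t(x))$ for $t\geq T$;
\item for any $x_1,x_2\in\calX$, some linear isomorphism $\Gamma(x_1,x_2)$
maps $\calK(x_1)$ onto $\calK(x_2)$ and $\calR(x_1)$ onto $\calR(x_2)$.
\end{itemize}
\end{definition}

From now on $\Sigma$ is strictly differentially positive with respect to the
continuous cone field $\calK$, and $n$ denotes a nonnegative integer. By
linearity, $u\preceq v$ implies $u_t\preceq v_t$ for $t\geq 0$.

\section{Perron-Frobenius theory\\ from order intervals}
\label{sec:PF}

\subsection{Contraction of order intervals}

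The first lemma involves the order alone, so it holds uniformly on $\calX$.

\begin{lemma}
\label{lem:interval}
There is $\kappa\in(0,1)$ with the following property. Let $x\in\calX$, let
$u,v\in T_x\calX$ satisfy $\alpha u\preceq v\preceq\beta u$ with
$\alpha\leq\beta$, and let $t\geq nT$. Then
\[
\alpha' u_t\preceq v_t\preceq\beta' u_t
\]
for some interval $[\alpha',\beta']\subseteq[\alpha,\beta]$ of length
$\kappa^n(\beta-\alpha)$.
\end{lemma}

The next lemma translates this into norms. Only the two endpoints of the
trajectory are required to lie in the set $Q$.

\begin{lemma}
\label{lem:norm}
Let $Q\subseteq\calX$ be compact and let $e$ be a continuous vector field on
$Q$ with $e(z)\in\inter\calK(z)$ for all $z\in Q$. There is $C\geq1$ such
that, whenever $z\in Q$, $\psi_t(z)\in Q$, $t\geq nT$ and $v\in T_z\calX$,
\begin{align}
|v_t|&\leq C\,|v|\,|e(z)_t|, \label{eq:bound}\\
\min_{\alpha\in\real}|v_t-\alpha e(z)_t|
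&\leq C\kappa^n|v|\,|e(z)_t|. \label{eq:across}
\end{align}
If in addition neither $v_t$ nor $-v_t$ is in $\calK(\psi_t(z))$, then
\begin{equation}
\label{eq:outside}
|v_t|\leq C\kappa^n|v|\,|e(z)_t|.
\end{equation}
\end{lemma}

\subsection{The Perron-Frobenius vector field}

The closed cones $\partial\psi_t(\psi_{-t}(x))\calK(\psi_{-t}(x))$ decrease
as $t\geq0$ increases. Their limit is therefore their intersection,
\[
\calW(x):=\{v\in T_x\calX \mid v_t\in\calK(\psi_t(x))
\mbox{ for all }t\in\real\}.
\]
In \cite{FS}, $\w(x)$ is defined as the unit vector that spans this limit.
Its existence and basic properties also follow from Lemma
\ref{lem:interval}.

\begin{lemma}
\label{lem:PF}
$\calW(x)$ is a ray, spanned by a unit vector $\w(x)\in\inter\calK(x)$. The
vector field $\w$ is continuous, and
$\w(x)_t=|\w(x)_t|\,\w(\psi_t(x))$ for all $t\in\real$.
\end{lemma}

\section{Limit sets of strictly\\ differentially positive systems}
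\label{sec:limit}

\subsection{The dichotomy}

\begin{theorem}
\label{thm:main}
Let $\Sigma$ be complete and strictly differentially positive with respect
to a continuous cone field $\calK$, as in Section \ref{sec:prelim}. If the
forward trajectory of $\xi\in\calX$ is bounded, then exactly one of the
following holds.
\begin{itemize}
\item[(i)] $\omega(\xi)$ is a limit cycle, and $f(x)$ is a nonzero multiple
of $\w(x)$ at each of its points.
\item[(ii)] At each $x\in\omega(\xi)$ with $f(x)\neq0$, the vector $f(x)$
lies outside $\calK(x)\cup-\calK(x)$, so it is not a multiple of $\w(x)$.
Moreover, each $x\in\omega(\xi)$ satisfies
\[
|\partial\psi_t(x)\w(x)|\to\infty
\quad\mbox{or}\quad
|f(\psi_t(x))|\to0
\]
as $t\to\infty$, at an exponential rate.
\end{itemize}
\end{theorem}

Theorem \ref{thm:main} contains \cite[Theorem 4]{FS}, since each item
implies the item with the same number there. A limit set made of fixed
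points satisfies both items of \cite{FS}, and here it falls under (ii). The
completeness of the Hilbert metric \cite[Assumption 1]{FS} is not needed,
nor is the boundedness of the other trajectories.

\subsection{Simple attractors}

Because the two items are complementary, a limit cycle can be detected at a
single point.

\begin{corollary}
\label{cor:point}
Under the assumptions of Theorem \ref{thm:main}, if
$0\neq f(y)\in\calK(y)\cup-\calK(y)$ for some $y\in\omega(\xi)$, then
$\omega(\xi)$ is a limit cycle.
\end{corollary}

In particular, an $\omega$-limit set of a bounded trajectory on which $f$ is
aligned with $\w$ is a limit cycle or consists of fixed points. Connecting
arcs tangent to $\w$ may belong to an attractor, as in a bistable system,
but not to the limit set of one bounded trajectory.

\section{Example: the damped pendulum}
\label{sec:pendulum}

Consider the example of \cite[Section VIII]{FS},
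\[
\dot\vartheta=\nu,\qquad \dot\nu=-\sin\vartheta-k\nu+u,
\qquad(\vartheta,\nu)\in\mathbb{S}\times\real,
\]
with damping $k>2$ and constant torque $u>1$. The flow is complete. Forward
trajectories are bounded because $\nu\dot\nu<0$ for $|\nu|>(u+1)/k$. In the
variables $p=\delta\vartheta$ and $q=\delta\vartheta+\delta\nu$, the
linearization is
\[
\dot p=-p+q,\qquad \dot q=(k-1-\cos\vartheta)p+(1-k)q .
\]
The coefficients are bounded and the off-diagonal ones are at least
$\min\{1,k-2\}$. The entries of all time-one transition matrices thus lie
between two positive constants, which gives Definition \ref{def:strict} for
the constant cone $p,q\geq0$.

Let $y$ minimize $\nu$ over $\omega(\xi)$. By invariance, $\dot\nu=0$ at
$y$, so $k\nu=u-\sin\vartheta>0$ there. Hence $f(y)=(\nu,0)$ is a nonzero
vector of the cone. By Corollary \ref{cor:point}, every trajectory converges
to a limit cycle. There is no need to construct an invariant region on which
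$f$ lies in the cone.

\section{Conclusions}

The dichotomy of Forni and Sepulchre follows from the contraction of order
intervals, applied with the velocity as reference vector in one case and
with the Perron-Frobenius vector field in the other. The estimate compares
norms only at the two ends of a trajectory. For that reason, passages near
fixed points play no role in the construction of the limit cycle.

\appendix

\subsection{Proofs of Section \ref{sec:PF}}

\begin{proofof}{Lemma \ref{lem:interval}}
Fix $x_0\in\calX$. The unit vectors of $\calR(x_0)$ form a compact subset of
$\inter\calK(x_0)$. So there is $\eta\in(0,1)$ such that $\calK(x_0)$
contains the closed ball of radius $2\eta|a|$ around each $a\in\calR(x_0)$.
For $a,b\in\calR(x_0)$ we have $|\eta(a+b)|\leq2\eta\max\{|a|,|b|\}$, and
therefore
\begin{equation}
\label{eq:longer}
\eta(a+b)\preceq a\quad\mbox{or}\quad\eta(a+b)\preceq b .
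\end{equation}
The isomorphisms $\Gamma$ carry \eqref{eq:longer}, with the same $\eta$, to
every point of $\calX$.

Apply \eqref{eq:longer} to $a=(v-\alpha u)_T$ and $b=(\beta u-v)_T$. These
vectors lie in $\calR(\psi_T(x))$ and their sum is $(\beta-\alpha)u_T$.
Thus $\alpha u_T\preceq v_T\preceq\beta u_T$ remains true after raising
$\alpha$, or after lowering $\beta$, by $\eta(\beta-\alpha)$. Set
$\kappa=1-\eta$ and perform this step $n$ times. The resulting inequalities
persist from time $nT$ to time $t$.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:norm}}
For $c\geq1$ large enough, all $z\in Q$ and $v,a,b\in T_z\calX$ satisfy
\begin{gather}
-c|v|\,e(z)\preceq v\preceq c|v|\,e(z), \label{eq:unit}\\
0\preceq a\preceq b\ \Rightarrow\ |a|\leq c|b|. \label{eq:normal}
\end{gather}
Indeed, \eqref{eq:unit} holds because $e(Q)$ is a compact subset of the open
set $\bigcup_x\inter\calK(x)$. If \eqref{eq:normal} failed for every $c$,
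there would be vectors $0\preceq a_j\preceq b_j$ over $Q$ with $|a_j|=1$ and
$|b_j|\to0$. Since $\bigcup_x\calK(x)$ is closed, a limit point of $(a_j)$
would be a unit vector $a$ with $0\preceq a\preceq0$, contrary to
pointedness.

Lemma \ref{lem:interval} applied to \eqref{eq:unit} gives
$\alpha e(z)_t\preceq v_t\preceq\beta e(z)_t$, with $|\alpha|\leq c|v|$ and
$\beta-\alpha=2c\kappa^n|v|$. Subtracting $\alpha e(z)_t$ and using
\eqref{eq:normal} at $\psi_t(z)$, we get
\[
|v_t-\alpha e(z)_t|\leq2c^2\kappa^n|v|\,|e(z)_t| .
\]
This yields \eqref{eq:bound} and \eqref{eq:across} with $C=2c^2+2c$. If
neither $v_t$ nor $-v_t$ is in the cone, then $\alpha<0<\beta$. Hence
$|\alpha|\leq2c\kappa^n|v|$, which yields \eqref{eq:outside}.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:PF}}
$\calW(x)$ is a decreasing intersection of nonzero closed cones, so it
contains a unit vector by compactness. Let $u,v\in\calW(x)$. For every $n$
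we have $0\preceq v_{-nT}\preceq(u+v)_{-nT}$, so Lemma \ref{lem:interval}
gives $\alpha_n\in[0,1]$ with
\[
\alpha_n(u+v)\preceq v\preceq(\alpha_n+\kappa^n)(u+v).
\]
Let $\alpha$ be a limit point of $(\alpha_n)$. As $\calK(x)$ is closed and
pointed, $v=\alpha(u+v)$, and then $u=(1-\alpha)(u+v)$. Hence $\calW(x)$ is
a ray. It lies in $\calR(x)$, so $\w(x)\in\inter\calK(x)$.

By its definition, $\calW$ is invariant under the linearized flow, which
gives the formula for $\w(x)_t$. The graph of $\w$ is the set of unit
vectors $v$ with $v_t\in\bigcup_x\calK(x)$ for all $t$, and this set is
closed. The unit vectors over a compact set form a compact set, so $\w$ is
continuous.
\end{proofof}

\subsection{Proofs of Section \ref{sec:limit}}

\begin{proofof}{Theorem \ref{thm:main} and Corollary \ref{cor:point}}
Items (i) and (ii) exclude each other because $\w(x)\in\calK(x)$. Write
$\Omega=\omega(\xi)$. We show that (i) holds under the hypothesis of the
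corollary, and that (ii) holds otherwise.

\smallskip
\textbf{1)} \underline{The velocity meets the cone.}
Suppose that $0\neq e(y)\in\calK(y)$ for some $y\in\Omega$, where $e=f$ or
$e=-f$. Replacing $y$ by $\psi_T(y)$ and using \eqref{eq:velocity}, we may
assume that $e(y)\in\inter\calK(y)$.

Take flow box coordinates centered at $y$, in which $f=(1,0,\dots,0)$. Let
$Q$ be a closed coordinate ball around $0$, of radius $\rho$ so small that
$e(z)\in\inter\calK(z)$ on $Q$. Let $\pi$ be the projection that sets the
first coordinate to zero. In this part of the proof all norms are Euclidean.
They are equivalent to the Riemannian norms over $Q$, so Lemma
\ref{lem:norm} holds with another constant $C\geq1$. If $z$ and $\psi_t(z)$
are in $Q$, then $e(z)_t=\pm(1,0,\dots,0)$ by \eqref{eq:velocity}. For such
$z$ and $t\geq nT$, \eqref{eq:bound} and \eqref{eq:across} read
\begin{equation}
\label{eq:box}
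\|\partial\psi_t(z)\|\leq C,\qquad
\|\pi\,\partial\psi_t(z)\|\leq C\kappa^n .
\end{equation}

Fix $n$ with $C\kappa^n\leq\frac14$, and let $B$ be the closed ball around
$0$ of radius $r=\rho/(4C)$. Since $y\in\Omega$, there are a point
$z_0\in B$ on the forward trajectory of $\xi$ and a time
$\tau>\max\{nT,\rho\}$ with $|\psi_\tau(z_0)|\leq r/2$.

We claim that $\psi_\tau(B)\subseteq Q$. Consider the image under
$\psi_\tau$ of the segment from $z_0$ to a point of $B$. It starts within
$\rho/8$ of $0$. By \eqref{eq:box}, any initial piece of it that lies in $Q$
has length at most $2rC=\rho/2$. So it never reaches the boundary of $Q$,
which proves the claim.

By \eqref{eq:box} again, the map $P=\pi\circ\psi_\tau$ is
$\frac14$-Lipschitz on the convex set $B$. It sends $B$ into itself, since
\[
|P(z)|\leq|P(z_0)|+\tfrac14|z-z_0|\leq\tfrac r2+\tfrac r2 .
\]
By the Banach fixed-point theorem, $P$ has a fixed point $q$, and
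$P^j(z)\to q$ for every $z\in B$.

In $Q$, the projection $\pi$ moves each point along its own trajectory, by a
time of modulus at most $\rho$. Thus $P(z)=\psi_{t(z)}(z)$ with
\[
0<\tau-\rho\leq t(z)\leq\tau+\rho .
\]
Hence $q$ lies on a periodic orbit $\calO$, which is nonconstant because
$f(q)\neq0$. For $z\in B$, the points $P^j(z)$ lie on the trajectory of $z$,
at times that tend to infinity with bounded gaps. Continuity of the flow
then gives $\omega(z)=\calO$. In particular $\Omega=\omega(z_0)=\calO$, so
$y\in\calO$. The set $\bigcup_{t\in\real}\psi_t(\inter B)$ is therefore a
neighborhood of $\calO$, and all its points have limit set $\calO$. This
shows that $\Omega$ is a limit cycle.

Finally, every point of $\calO$ is reached from $y$ in positive time, so $e$
lies in the cone all along $\calO$. By \eqref{eq:velocity}, this means that
$e(x)\in\calW(x)$ for every $x\in\calO$. Lemma \ref{lem:PF} now gives (i).

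\smallskip
\textbf{2)} \underline{The velocity avoids the cone.}
Suppose that $f(z)\notin\calK(z)\cup-\calK(z)$ at every $z\in\Omega$ with
$f(z)\neq0$. This is the first assertion of (ii). To prove the second, apply
Lemma \ref{lem:norm} with $Q=\Omega$ and $e=\w$, and fix $\tau=nT$ with
$C\kappa^n\leq\frac14$. Let $M$ be the maximum of $\|\partial\psi_s(z)\|$
over $z\in\Omega$ and $|s|\leq\tau$. The function $\mu(z):=|\w(z)_\tau|$ is
uniformly continuous on $\Omega$. Choose $\varepsilon>0$ such that, for
$z,z'\in\Omega$,
\begin{equation}
\label{eq:epsilon}
D(z,z')\leq4\tau M\varepsilon\ \Rightarrow\ |\mu(z)-\mu(z')|\leq1 .
\end{equation}

Fix $x\in\Omega$. Over a time at most $\tau$, the norms $|\w(x)_t|$ and
$|f(x)_t|$ change by a factor between $1/M$ and $M$. It is therefore enough
to consider the times $t=j\tau$, $j\geq0$. Put $x_j=\psi_{j\tau}(x)$,
$g_j=|f(x_j)|$ and $\mu_j=\mu(x_j)$. Then
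\begin{equation}
\label{eq:recursion}
g_{j+1}\leq\tfrac14\mu_jg_j,\qquad
D(x_j,x_{j+1})\leq\tau Mg_{j+1}.
\end{equation}
The first inequality is \eqref{eq:outside} with $v=f(x_j)$, and is trivial
when $f(x_j)=0$. The second holds because the speed between $x_j$ and
$x_{j+1}$ is at most $Mg_{j+1}$. There are two possibilities.

\emph{(a) Some index $j$ has $g_{j+1}\leq\varepsilon$ and $\mu_j\leq2$.}
We show by induction that
\[
g_{j+i}\leq(3/4)^{i-1}\varepsilon\qquad\mbox{for all }i\geq1 .
\]
This is true for $i=1$. If it is true for $1,\dots,i$, summing the distances
in \eqref{eq:recursion} gives $D(x_j,x_{j+i})\leq4\tau M\varepsilon$. Then
$\mu_{j+i}\leq3$ by \eqref{eq:epsilon}, and
$g_{j+i+1}\leq\frac34g_{j+i}$ by \eqref{eq:recursion}. Hence
$|f(\psi_t(x))|\to0$ exponentially.

\emph{(b) Every index $j$ with $g_{j+1}\leq\varepsilon$ has $\mu_j>2$.}
Put $h_j=\max\{g_j,\varepsilon\}$. Then
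\[
h_{j+1}\leq\tfrac12\mu_jh_j\qquad\mbox{for all }j\geq0 .
\]
This follows from \eqref{eq:recursion} when $g_{j+1}>\varepsilon$, and from
$h_{j+1}=\varepsilon\leq h_j$ and $\mu_j>2$ otherwise. By Lemma
\ref{lem:PF},
\[
|\w(x)_{j\tau}|=\mu_0\cdots\mu_{j-1}
\geq2^j\,\frac{h_j}{h_0}\geq2^j\,\frac{\varepsilon}{h_0}.
\]
Hence $|\partial\psi_t(x)\w(x)|\to\infty$ exponentially, and (ii) is proved.
\end{proofof}

\end{document}
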